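# Optimal boundaries of the dynamical BBP transition in the linear teacher–student model

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Bocchi, D'Amico, Lucini and Aarts locate the Baik–Ben Arous–Péché (BBP) transition of a linear student after one gradient step on a finite dataset. We ask how far a better optimiser can move this boundary. The setting is theirs: input dimension $D$, aspect ratio $r$, Gaussian initial weights, noiseless labels and a random rank-one teacher. We allow any method that forms scalar combinations of past gradients, provided that it depends on the labels and initial weights through only $o(D)$ linear parameters.

For arbitrary inputs spanning $\alpha D$ dimensions, $\alpha<1$, we determine exactly the largest overlap of the top eigenvector with the teacher, and the initial variance at which it vanishes. The optimum is to interpolate the data and then extrapolate. On Gaussian data, no fixed number of full-batch gradient or heavy-ball steps approaches this critical variance.

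A second obstruction persists on Gaussian datasets of any subexponential size. With $\gamma D$ single-sample gradients, the critical variance is finite for all $\gamma<2$ and is asymptotic to $(1+\sqrt r)/[2r(2-\gamma)]$ as $\gamma\uparrow2$. With $2D$ gradients and $D$ samples the teacher is recovered exactly. An example shows that the restriction to $o(D)$ adaptive parameters is necessary.

## I. Introduction

A weak signal added to a large random matrix becomes visible in the leading eigenvector only above a critical strength. This is the BBP transition [2]. In a neural network the random matrix is supplied by the initialisation and the signal by the gradients [3], so the position of the transition depends on how the network is trained.

Park et al. [1] build a trainability phase diagram on this observation. For a linear teacher–student model with the population gradient, they show that a small step size eventually produces alignment at every initial variance. For a dataset of size proportional to the dimension, they compute the boundary after a single full-batch step. There the window of successful step sizes narrows as data are removed. Their analysis leaves open how much of the unaligned region could be recovered by more steps, a schedule, minibatches or momentum.

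Other recent studies also follow a prescribed dynamics. Coeurdoux, Ferré and Bouchaud [4] treat gradient flow for a symmetrised weight matrix, and identify the noise frozen outside the span of the data as a cause of higher thresholds. Lauditi, Pehlevan and Bordelon [5] track outliers under gradient descent by dynamical mean-field theory. To our knowledge, no earlier work bounds the transition over a general class of optimisers.

In this work we prove such bounds and construct methods that match them. Section II defines the class and gives an overlap estimate valid across it. Section III determines the optimal boundary and overlap when the data do not span the input space. Section IV shows that, with ample Gaussian data, the boundary disappears at exactly two gradients per dimension. The proofs are in the Appendices.

Several ingredients have precedents.

- Overlap formulas for fixed spiked ensembles are due to Benaych-Georges and Nadakuditi [6] and, for heterogeneous columns, to Hong et al. [7]. The latter also optimise over column weights, which rescale signal and noise together. Here one non-normal matrix $A$ acts on the noise while $I-A$ acts on the signal.
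- Our expression for the top eigenvalue is of Lehner's type [8]. Uniform estimates of this kind, and the extraction of overlaps by perturbing the top eigenvalue, appear in Bandeira et al. [9]. We give a direct proof of the version we need.
- Oblivious and linear-span methods are standard classes in optimisation lower bounds [10, 11]. A lower bound of order $D$ for regression with a different oracle, matrix–vector products, is in [12].
- Extrapolating trained weights is used in practice [13], and overshooting the labels can lower the test error on spiked data [14].

## II. Solvable model and class of optimisers

The teacher is $W^*=uv^T\in\mathbb R^{N\times D}$. Here $u$ is a fixed unit vector, and $v$ is uniform on the unit sphere, as in the simulations of [1]. The loss on an input $x$ is $\frac12|(W-W^*)x|^2$. The student starts at $W_0=\sigma G$, where $G$ has independent $\mathcal N(0,1/D)$ entries and $\sigma>0$ is the $\sigma_W$ of [1].

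The $P$ training inputs, $G$ and $v$ are independent of one another, and $\widehat C$ is the empirical input covariance. *Gaussian data* means independent $\mathcal N(0,I)$ inputs. Throughout, $D\to\infty$ with $N/D\to r\in(0,\infty)$ and $\sigma$ fixed.

The order parameter is $q^2=(w_{\max}\cdot u)^2$, where $w_{\max}$ is a unit top eigenvector of $WW^T$. A method *aligns* if $q^2$ exceeds a positive constant with probability tending to one. It *fails* if $q^2\to0$ in probability.

### A. Span methods

A *span method with $m$ gradients* selects training inputs $x_1,\dots,x_m$, with repetitions allowed, and real coefficients $\epsilon_{kj}$. It computes
$$W_k=W_0-\sum_{j\le k}\epsilon_{kj}K_j,\qquad K_j=(W_{j-1}-W^*)x_jx_j^T, \tag{1}$$
and outputs $W_m$. This covers all step-size schedules and batch sizes, momentum, variance reduction and iterate averaging. No stability is assumed.

By induction, $W_k-W^*=(W_0-W^*)A_k$, where
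$$A_k=I-\sum_{j\le k}\epsilon_{kj}\phi_jx_j^T,\qquad \phi_j=A_{j-1}x_j\in x_j+\operatorname{span}(x_1,\dots,x_{j-1}). \tag{2}$$
We call $A=A_m$ the *propagator*. Thus
$$W_m=W_0A+W^*(I-A),\qquad I-A\in\mathcal T:=\operatorname{span}\{x_ix_j^T:i\le j\}. \tag{3}$$

A method is *oblivious* if its choices depend only on the inputs, the model parameters $N,D,\sigma$, and independent randomness. It is *admissible* if the same information determines a set $\mathcal A$ that contains $A$ and is a union of $e^{o(D)}$ affine spaces of dimension $o(D)$. Within $\mathcal A$, the choice may use full knowledge of $W_0$ and $W^*$. Admissible methods include:

- oblivious methods of any length;
- the best, in hindsight, of $e^{o(D)}$ oblivious runs and stopping times;
- full-batch methods with $o(D)$ steps and arbitrarily adaptive coefficients, such as line search or conjugate gradients. For these, $A=p(\widehat C)$ with $p$ a polynomial of degree $o(D)$ and $p(0)=1$.

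### B. Order parameter for an arbitrary propagator

Let $e_i$ be an orthonormal eigenbasis of $A^TA$, and put $a_i=|Ae_i|$ and $b_i=|(I-A)e_i|$. Write $\langle\cdot\rangle$ for the average over $i=1,\dots,D$. For $0<s<\|A\|^{-2}$, define
$$\omega_i=\frac{sa_i^2}{1-sa_i^2},\qquad h_i=\frac{s\,b_i^2(1+\omega_i)}{\sigma^2}. \tag{4}$$
These measure the bulk and the signal in direction $e_i$, and both are nondecreasing in $s$. With $\sup\emptyset=0$, set
$$\mathcal Q_A(\theta)=\sup_{s:\ \langle h\rangle\ge\theta}\ \frac{(r-\langle\omega^2\rangle)_+}{r+\langle h\omega\rangle}. \tag{5}$$

**Lemma 1.** *Fix $a_0,\delta>0$ and a set $\mathcal A$ as above. With probability tending to one, every $A\in\mathcal A$ with $\|A\|\ge a_0$ satisfies*
$$\mathcal Q_A(r+\delta)-\delta\ \le\ q^2\ \le\ \mathcal Q_A(r-\delta)+\delta .$$

The proof is in Appendix A. For $A=(1-\epsilon)^tI$, the value $\mathcal Q_A(r)$ is the population overlap computed in [1].

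Since $b_i\le1+a_i$ and $sa_i^2(1+\omega_i)=\omega_i$, we have
$$\sigma^2h_i\le\Big(\sqrt{\omega_i}+\sqrt{s(1+\omega_i)}\Big)^2. \tag{6}$$
If $\langle\omega^2\rangle<r$, then $\langle\omega\rangle<\sqrt r$. Averaging (6) with Minkowski's inequality and applying Lemma 1 gives a first obstruction.

**Corollary 2.** *An admissible method with $\|A\|\ge a_0$ with probability tending to one fails whenever*
$$\sigma^2>\frac1r\left(r^{1/4}+\frac{\sqrt{1+\sqrt r}}{a_0}\right)^2 .$$

## III. Effect of finite data size

### A. Optimal trainability boundary

Let $\Pi$ project onto the span of the training inputs. Gradient descent with a small step converges to the interpolant $W_\infty=W_0+(W^*-W_0)\Pi$. For $\alpha\in(0,1)$, define
$$F(\nu,\kappa)=\left(\sqrt\kappa+\sqrt{\frac{\nu(1+\kappa)}{1+\nu}}\right)^2,\qquad \mathcal E=\{\nu,\kappa\ge0:(1-\alpha)\nu^2+\alpha\kappa^2\le r\},$$
and
$$\sigma_*^2=\frac\alpha r\max_{\mathcal E}F,\qquad q_*^2=\max_{\substack{(\nu,\kappa)\in\mathcal E\\ \alpha F\ge r\sigma^2}}\frac{r-(1-\alpha)\nu^2-\alpha\kappa^2}{r(1+\kappa)}. \tag{7}$$
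An empty maximum is zero. Since $F$ is continuous and strictly increasing in $\kappa$, we have $q_*>0$ exactly when $\sigma<\sigma_*$.

**Theorem 3.** *Let the inputs be arbitrary, with $\operatorname{rank}\Pi/D\to\alpha\in(0,1)$.*

*(a) Every admissible span method has $q^2\le q_*^2+o(1)$ in probability. In particular, all of them fail for $\sigma\ge\sigma_*$.*

*(b) For $\sigma<\sigma_*$, let $(\nu,\kappa)$ attain $q_*^2$. Then $\nu,\kappa>0$, and*
$$W=W_0+(1+c)(W_\infty-W_0),\qquad c^2=\frac{\kappa(1+\nu)}{\nu(1+\kappa)},\quad c>0, \tag{8}$$
*is the output of an oblivious span method with $q^2\to q_*^2$ in probability.*

The proof is in Appendix B. The optimum depends on the dataset only through its rank, and the optimal method (8) always overshoots.

Lemma 1 also gives the thresholds of two fixed choices of $c$. The interpolant, $c=0$, has critical variance
$$\sigma_\infty^2=\frac{\alpha}{r+\sqrt{r(1-\alpha)}}.$$
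The reflection, $c=1$, has critical variance $4\alpha/\sqrt r$. Its propagator $I-2\Pi$ leaves both the training loss and $\|W-W^*\|_F$ at their initial values, so alignment can occur with no decrease in either.

For $r=1/2$, the three critical variances are approximately as follows.

| $\alpha$ | interpolant | reflection | optimum $\sigma_*^2$ |
|---|---|---|---|
| 0.1 | 0.085 | 0.57 | 1.04 |
| 0.5 | 0.50 | 2.83 | 2.96 |
| 0.9 | 1.24 | 5.09 | 5.42 |
| $\uparrow1$ | 2.00 | 5.66 | 9.22 |

The bounds $\kappa\le F\le(\sqrt\kappa+\sqrt{1+\kappa})^2\le2+4\kappa$ give
$$\sqrt{\alpha/r}\le\sigma_*^2\le4\sqrt{\alpha/r}+2\alpha/r .$$
At small initial variance, the least load that permits alignment is therefore of order $\sigma^4$. The interpolant needs order $\sigma^2$.

At the other end, the same upper bound on $F$ and the choice $\nu=(1-\alpha)^{-1/4}$ give
$$\lim_{\alpha\uparrow1}\sigma_*^2=\frac1r\Big(r^{1/4}+\sqrt{1+\sqrt r}\Big)^2<\infty. \tag{9}$$
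By Corollary 2, this value bounds the critical variance even at rank $D-1$, because $\|A\|\ge1$ there. At rank $D$ we have $W_\infty=W^*$ for every $\sigma$. The optimal boundary thus jumps to infinity with the last independent sample.

### B. Step-size schedules and momentum

One might expect a well-chosen schedule to reproduce (8). For full-batch training with a number of steps independent of $D$, it cannot.

**Theorem 4.** *Take Gaussian data with $P/D\to\alpha\in(0,1)$. There is $\sigma_1=\sigma_1(\alpha,r)<\sigma_*$ such that, for every $\sigma>\sigma_1$ and every fixed $t$, the following fail:*

- *$t$ steps of full-batch gradient descent with arbitrary real step sizes;*
- *$t$ steps of full-batch heavy ball with step sizes $\epsilon_k>0$ and momenta $\beta_k\ge0$.*

*This holds even if the parameters are chosen in hindsight.*

The gap $\sigma_*-\sigma_1$ does not depend on $t$. These methods produce polynomials $p$ with only real roots, and such a polynomial cannot equal $1$ at the origin while staying near $-c$ on the bulk of $\widehat C$. Appendix C gives the proof.

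## IV. Stochastic optimisation with a finite gradient budget

### A. Threshold at two gradients per dimension

When the data span the input space, the obstruction of Sec. III disappears. A rank count then only requires $D$ gradients to erase the initialisation. The true threshold is twice as large, because of the ordering constraint $i\le j$ in (3).

For $1\le\gamma<2$, put
$$\Sigma(\gamma)=\frac1r\left(r^{1/4}+\sqrt{\frac{1+\sqrt r}{\gamma(2-\gamma)}}\right)^2 .$$

**Theorem 5.** *Take Gaussian data with $P\le e^{o(D)}$, and fix $1\le\gamma<2$.*

*(a) With probability tending to one, all span methods with at most $\gamma D$ gradients have $\|A\|^2\ge\gamma(2-\gamma)-o(1)$. Every admissible one fails for $\sigma^2>\Sigma(\gamma)$.*

*(b) There is $C=C(r)$ such that, if $P\ge\gamma D$, an oblivious span method with $\lfloor\gamma D\rfloor$ gradients aligns whenever*
$$\sigma^2<\big(1-C(2-\gamma)^{1/3}\big)\Sigma(\gamma).$$

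*(c) If $P\ge D$, an oblivious span method with $2D$ gradients outputs $W^*$ almost surely.*

The proof is in Appendix D. For $P\ge2D$, the best critical variance among admissible methods with budget $\gamma D$ therefore satisfies
$$\sigma_c^2(\gamma)\sim\frac{1+\sqrt r}{2r(2-\gamma)}\qquad(\gamma\uparrow2). \tag{10}$$

The norm bound in (a) needs no admissibility, and allows any selection and reuse of samples. If $N\ge D$, then $W_0-W^*$ is almost surely injective. In that case, with probability tending to one, no span method at all reaches $W^*$ with $\gamma D$ gradients.

### B. Role of adaptivity

The dimension $o(D)$ in the definition of admissibility cannot be replaced by $\delta D$ for any $\delta>0$, either in Theorem 3(a) or in the failure statement of Theorem 5(a).

**Proposition 6.** *Fix $0<\delta<\min(1,r)$ and take Gaussian data with $P\ge\delta D$. For every $\sigma$, some span method with $\lfloor\delta D\rfloor$ gradients has $q^2\to\delta/r$ in probability. Its propagator lies in one affine space of dimension at most $\delta D$ determined by the inputs.*

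This is also proved in Appendix D.

## V. Summary and outlook

Within the linear model of [1], admissible optimisers face two sharp obstructions to spectral alignment. Missing data impose the boundary (7), which extrapolation attains and which remains finite up to full rank. On Gaussian data, a limited gradient budget imposes a boundary that diverges at $2D$ gradients according to (10).

The results have four limitations. First, they concern the top eigenvector in the linear model, and do not bound other estimators built from the weights. Second, weight decay and entrywise preconditioners such as Adam lie outside (1). Third, the constructions use exact arithmetic, and the budget does not count the work of computing the coefficients from the inputs. Fourth, we have not determined the best $\sigma_1$ in Theorem 4, or the exact $\sigma_c(\gamma)$ away from $\gamma=2$.

## Appendix A: Derivation of the overlap bounds

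Condition on the inputs and the independent randomness, so that $\mathcal A$ is deterministic. Constants depend only on $r,\sigma,a_0$ and the parameter $\tau>0$ below.

Put $B=(I-A)/\sigma$, $Q_s=(I-sA^TA)^{-1}$ and $S_\tau=I+(\sqrt\tau-1)uu^T$. Define
$$z(s)=\frac rs+\frac{\operatorname{tr}(A^TAQ_s)}D=\frac{r+\langle\omega\rangle}s,\qquad Y(s)=\frac{\operatorname{tr}[(A^TA+B^TB)Q_s]}D=\frac{\langle\omega+h\rangle}s,$$
$$\lambda(\tau)=\|S_\tau(GA+uv^TB)\|^2,\qquad \Lambda(\tau)=\inf_{0<s<\|A\|^{-2}}\max\{z(s),\tau Y(s)\}.$$
We first prove that, for fixed $\tau$,
$$\sup_{A\in\mathcal A,\ \|A\|\ge a_0}\big|\lambda(\tau)/\Lambda(\tau)-1\big|\to0\quad\text{in probability}. \tag{A1}$$

### 1. Reduction to a single matrix

Both $\lambda$ and $\Lambda$ are homogeneous of degree two in the pair $(A,B)$. Normalise it so that $\|A\|=1$. Then $\|B\|\le C$ and $r\le\Lambda\le C$, the upper bound coming from $s=1/2$.

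Write $v=\tilde v/|\tilde v|$ with $\tilde v\sim\mathcal N(0,I/D)$. Replacing $v$ by $\tilde v$ changes $\sqrt\lambda$ by at most $C\,\big||\tilde v|-1\big|$. After the replacement, $\sqrt\lambda$ is a $CD^{-1/2}$-Lipschitz function of standard Gaussians, with bounded mean. So $\sqrt\lambda$ deviates from its mean by a small fixed $\eta$ with probability at most $Ce^{-c\eta^2D}$.

The normalised pairs arising from one affine space lie in a bounded subset of a linear space of dimension $o(D)$. All normalised pairs from $\mathcal A$ therefore have an $\eta$-net of size $e^{o(D)}$ in operator norm. Both $\mathbb E\sqrt\lambda$ and, on the event $\|G\|\le C$, $\sqrt\lambda$ itself are Lipschitz in the pair. A union bound gives $\sup|\sqrt\lambda-\mathbb E\sqrt\lambda|\to0$ in probability.

It remains to show that $\lambda-\Lambda\to0$ in probability along any deterministic sequence of normalised pairs, with $\tilde v$ in place of $v$. Below, $o(1)$ is meant in probability.

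By rotation invariance take $A=\operatorname{diag}(a_i)$, and take $u$ to be the first coordinate vector. Let $g^T$ be the first row of $G$, and $G'$ the remaining rows. Then
$$\lambda=\lambda_{\max}(M+yy^T),\qquad M=AG'^TG'A,\qquad y=\sqrt\tau\,(Ag+B^T\tilde v).$$
The vector $y$ is centred Gaussian and independent of $G'$, with covariance of norm $O(1/D)$. Hence $|y|=O(1)$, $\max_iy_i^2=o(1)$, and
$$y^TQ_sy=\tau Y(s)+o(1). \tag{A2}$$
This holds uniformly for $s$ bounded away from $1$, since both sides are Lipschitz there.

### 2. Upper bound

We have
$$\sqrt\lambda=\max\{f^TG'A\xi+f_0\,y\cdot\xi:\ |\xi|=1,\ f_0^2+|f|^2=1\}.$$
Let $\zeta,g_1,g_2$ be a fresh scalar and two fresh vectors with independent $\mathcal N(0,1/D)$ entries. Consider Gordon's pair of processes
$$\Phi=f^TG'A\xi+\zeta|f||A\xi|,\qquad \Psi=|A\xi|\,g_1\cdot f+|f|\,g_2\cdot A\xi .$$
Their variances agree, and at two index points
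$$\mathbb E\Phi\Phi'-\mathbb E\Psi\Psi'=D^{-1}\big(|f||f'|-f\cdot f'\big)\big(|A\xi||A\xi'|-A\xi\cdot A\xi'\big)\ge0 .$$
Under these two conditions, Slepian's inequality [15] states that the maximum of $\Phi$ plus a deterministic function is stochastically dominated by that of $\Psi$ plus the same function. We apply it conditionally on $y$.

Fix $s$ bounded away from $0$ and $1$, and set
$$p_1=\big(\sqrt{r/s},\,Q_s^{1/2}Ag_2\big),\qquad p_2=\big(0,\,Q_s^{1/2}y\big),\qquad \hat\xi=\big(\sqrt s\,|A\xi|,\,Q_s^{-1/2}\xi\big).$$
Then $|\hat\xi|=1$, $|p_1|^2=z(s)+o(1)$, $|p_2|^2=\tau Y(s)+o(1)$ and $p_1\cdot p_2=o(1)$. Since $|g_1|=\sqrt r+o(1)$,
$$\Psi+f_0\,y\cdot\xi\le(|f|p_1+f_0p_2)\cdot\hat\xi+o(1)\le\sqrt{\max\{z(s),\tau Y(s)\}}+o(1).$$

The minimiser $s_0$ defining $\Lambda$ is at least $r/C$. Take $s=(1-\eta)s_0$, for which $z(s)\le z(s_0)/(1-\eta)$ and $Y(s)\le Y(s_0)$. As $\zeta=o(1)$ and $\eta$ is arbitrary, $\lambda\le\Lambda+o(1)$.

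### 3. Lower bound

By concentration, we may pass to a subsequence on which $\lambda$ converges in probability to a constant $\lambda_0$. Fix $t=\lambda_0+2\rho$ with $\rho>0$. With probability tending to one, $\|M\|\le\lambda\le t-\rho$.

Let $g_i'$ be the columns of $G'$, let $\widetilde M=\sum_ia_i^2g_i'g_i'^T$, and let $\widetilde M_i$ omit the $i$th term. Put
$$R=(t-M)^{-1},\qquad s=D^{-1}\operatorname{tr}(t-\widetilde M)^{-1},\qquad s_i=g_i'^T(t-\widetilde M_i)^{-1}g_i' .$$
Given $\widetilde M_i$ of norm at most $t-\rho$, the Gaussian quadratic form $s_i$ concentrates exponentially around its mean. By interlacing, that mean is $s+O(1/D)$. Thus $\max_i|s_i-s|=o(1)$.

The push-through and Sherman–Morrison identities give
$$tR_{ii}=1+a_i^2g_i'^T(t-\widetilde M)^{-1}g_i'=\frac1{1-a_i^2s_i}.$$
Since $1\le tR_{ii}\le t/\rho$ and some $a_i$ equals $1$, we get $s\le1-\rho/(2t)$ with probability tending to one. Also $s\ge(N-1)/(Dt)$. Therefore $tR_{ii}=(Q_s)_{ii}+o(1)$ uniformly in $i$.

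The matrices $M$ and $\widetilde M$ have the same nonzero eigenvalues, so $\operatorname{tr}(tR)-D=Dts-(N-1)$. This says $\langle\omega\rangle=ts-r+o(1)$, that is, $z(s)=t+o(1)$.

Next, $\lambda<t$ implies $y^TRy<1$. The law of $M$ is invariant under conjugation by a diagonal matrix of random signs. Over these signs, the off-diagonal part of $y^TRy$ has mean zero and variance
$$2\sum_{i\ne j}y_i^2y_j^2R_{ij}^2\le2\rho^{-2}|y|^2\max_iy_i^2=o(1).$$
By (A2), $\tau Y(s)=t\,y^TRy+o(1)\le t+o(1)$. Hence $\Lambda\le t+o(1)$. Letting $\rho\downarrow0$ completes the proof of (A1).

### 4. From eigenvalues to overlaps

Differentiation gives
$$-s^2z'=r-\langle\omega^2\rangle,\qquad s^2Y'=\langle\omega^2+h\omega\rangle .$$
The function $z$ is strictly convex and diverges at both ends of its domain. Its minimiser $s_*$ solves $\langle\omega^2\rangle=r$. The function $Y$ is positive and increasing.

So $\Lambda$ is constant for $\tau\le z(s_*)/Y(s_*)$. For larger $\tau$, we have $\Lambda=z(s_\tau)=\tau Y(s_\tau)$ at a unique $s_\tau<s_*$. At this point
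$$\tau\langle h\rangle=r-(\tau-1)\langle\omega\rangle,\qquad \chi(\tau):=\frac{d\log\Lambda}{d\log\tau}=\frac{r-\langle\omega^2\rangle}{r+(\tau-1)\langle\omega^2\rangle+\tau\langle h\omega\rangle}. \tag{A3}$$
Testing $S_\tau W$ on the top right singular vector of $W$ shows that
$$\lambda(\tau)\ge\lambda(1)\big[1+(\tau-1)q^2\big]. \tag{A4}$$
Choose $\eta>0$ small in terms of $r$ and $\delta$, and recall that $\langle\omega\rangle<\sqrt r$ for $s<s_*$.

For $\tau\in[1,1+\eta]$, either $\chi(\tau)=0$ or (A3) gives $\langle h\rangle\ge r-\delta$ at $s_\tau$. In both cases $\chi(\tau)\le\mathcal Q_A(r-\delta)\le1$. Integration and Bernoulli's inequality give
$$\Lambda(1+\eta)/\Lambda(1)\le1+\eta\,\mathcal Q_A(r-\delta).$$
With (A1) and (A4), this is the upper bound of Lemma 1.

For the lower bound, take any $s<s_*$ with $\langle h\rangle\ge r+\delta$. For $\tau\in[1-\eta,1]$ we have $\tau Y(s)>z(s)$, so $s_\tau<s$. By monotonicity of $\omega_i$ and $h_i$, $\chi(\tau)$ is at least the ratio in (5) evaluated at $s$. Thus
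$$\Lambda(1-\eta)/\Lambda(1)\le1-\eta\,\mathcal Q_A(r+\delta),$$
and (A1) and (A4) finish the proof. ∎

## Appendix B: Derivation of the optimal boundary

**Proof of Theorem 3(a).** Let $\alpha_D=\operatorname{rank}\Pi/D$. By (3), $I-A=\Pi(I-A)\Pi$. So $\|A\|\ge1$, and we can choose $(1-\alpha_D)D$ of the $e_i$ in $\ker\Pi$. On these, $h_i=0$ and $\omega_i=\nu:=s/(1-s)$. On the others, (6) reads $\sigma^2h_i\le F(\nu,\omega_i)$.

As a function of $\kappa$,
$$F(\nu,\kappa)=\kappa+s(1+\kappa)+2\sqrt{s\kappa(1+\kappa)}$$
is concave, strictly increasing and unbounded. Hence
$$\psi(h)=\min\{\kappa\ge0:F(\nu,\kappa)\ge\sigma^2h\}$$
is nonnegative, nondecreasing and convex on $h\ge0$. So are $\psi(h)^2$ and $h\psi(h)$. Moreover $\omega_i\ge\psi(h_i)$ on the range of $\Pi$.

Suppose $\langle h\rangle\ge\theta>0$ and $\langle\omega^2\rangle<r$, and put $\kappa=\psi(\langle h\rangle/\alpha_D)$. Jensen's inequality on the range of $\Pi$ gives
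$$\langle\omega^2\rangle\ge(1-\alpha_D)\nu^2+\alpha_D\kappa^2,\qquad \langle h\omega\rangle\ge\theta\kappa .$$
By the definition of $\psi$, we also have $\alpha_DF(\nu,\kappa)\ge\theta\sigma^2$. The ratio in (5) is therefore at most
$$\frac{r-(1-\alpha_D)\nu^2-\alpha_D\kappa^2}{r+\theta\kappa}.$$
The pairs $(\nu,\kappa)$ stay bounded. As $\alpha_D\to\alpha$ and $\theta\uparrow r$, each limit point is feasible for $q_*^2$ in (7). Lemma 1 gives the claim. ∎

**Proof of Theorem 3(b).** A maximiser is not $(0,0)$, where $F$ vanishes. Suppose one coordinate is zero. Raising it to a small $t$ increases $F$ by order $\sqrt t$ and lowers the objective by $O(t)$. The other coordinate can then be lowered by order $\sqrt t$ without violating the constraint, which raises the objective by order $\sqrt t$. This contradicts maximality, so $\nu,\kappa>0$. Also $\alpha F=r\sigma^2$, since otherwise $\kappa$ could be lowered.

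Full-batch descent whose step sizes are the reciprocals of the nonzero eigenvalues of $\widehat C$ reaches $W_\infty$ exactly. Multiplying the last row of coefficients in (1) by $1+c$ produces (8), with $A=I-(1+c)\Pi$.

At $s=\nu/(1+\nu)$ we have $\omega_i=\nu$ on $\ker\Pi$. On the range of $\Pi$ we have $\omega_i=\kappa$, with equality in (6). Thus $\langle h\rangle\to r$, and the ratio in (5) tends to $q_*^2$. An arbitrarily small increase of $s$ makes the limit of $\langle h\rangle$ exceed $r$. The lower bound of Lemma 1 then gives $q^2\ge q_*^2-o(1)$. ∎

## Appendix C: Polynomials with real roots

**Proof of Theorem 4.** Both methods have $A=p(\widehat C)$ with $\deg p\le t$ and $p(0)=1$. For gradient descent, $p(x)=\prod_k(1-\epsilon_kx)$. For heavy ball,
$$p_{k+1}=(1+\beta_k-\epsilon_kx)p_k-\beta_kp_{k-1},\qquad p_{-1}=p_0=1.$$
The monic multiple of $p_t$ is the characteristic polynomial of a symmetric tridiagonal matrix with off-diagonal entries $\sqrt{\beta_k/(\epsilon_k\epsilon_{k-1})}$. In both cases all roots are real.

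Since $\alpha<1$, the Marchenko–Pastur theorem says that the distribution of the nonzero eigenvalues of $\widehat C$ converges to a law $\mu$ with bounded density, supported in some $[0,L]$.

Suppose the theorem is false. For each $n$ there are $\sigma_n>\sigma_*-1/n$ and a method with $t_n$ steps that does not fail. By Lemma 1 we can choose a large dimension $D_n$, a dataset, a real-rooted polynomial $p_n$ and a value $s_n$ such that:

- the nonzero spectrum $\mu_n$ of $\widehat C$ is within Kolmogorov distance $1/(nt_n)$ of $\mu$;
- $\langle\omega^2\rangle<r$ and $\sigma_n^2\langle h\rangle\ge r\sigma_*^2-o(1)$.

*Step 1: $p_n$ is nearly constant on the bulk.* Regard $\omega$, and the sign $\varsigma\in\{\pm1\}$ of $-p_n$, as random variables under $\mu_n$. Then
$$\sigma_n^2h=\big(\sqrt{s_n(1+\omega)}+\varsigma\sqrt\omega\big)^2\le2+4\omega .$$
The second moment of $\omega$ is bounded, as is $\nu_n=s_n/(1-s_n)$. Pass to a subsequence on which $\nu_n\to\nu$, $s_n\to s$ and $(\omega,\varsigma)$ converges in law. Fatou's lemma gives $(\nu,\sqrt{\mathbb E\omega^2})\in\mathcal E$. Uniform integrability and Jensen's inequality give
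$$\max_{\mathcal E}F\le\mathbb E\big(\sqrt{s(1+\omega)}+\varsigma\sqrt\omega\big)^2\le\mathbb EF(\nu,\omega)\le F(\nu,\mathbb E\omega)\le F\big(\nu,\sqrt{\mathbb E\omega^2}\big)\le\max_{\mathcal E}F .$$
Equality holds throughout. So $\omega$ is a constant $\kappa$, and $(\nu,\kappa)$ maximises $F$ on $\mathcal E$.

Both coordinates are positive. Indeed, raising a zero coordinate to $t$ along the ellipse gains order $\sqrt t$ in $F$, while the other coordinate changes by $O(t^2)$. Equality then forces $\varsigma=1$. Therefore $p_n\to-c$ in $\mu_n$-probability, for a constant $c>0$.

*Step 2: this is impossible.* For large $n$, $p_n$ changes sign in $(0,L)$. Its roots cut $[0,L]$ into at most $t_n+1$ intervals, each with a root as an endpoint. On such an interval, of length $l$,
$$(\log|p_n|)''(x)=-\sum_{\text{roots }x_k}(x-x_k)^{-2}\le-l^{-2}.$$
So $\log|p_n|$ has at most two monotone pieces there. On each piece it stays within $\eta$ of $\log c$ only on an interval of length at most $2\sqrt\eta\,l$.

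The set $\{x\in[0,L]:|\log|p_n(x)|-\log c|\le\eta\}$ is thus a union of at most $2(t_n+1)$ intervals, of total length at most $4\sqrt\eta\,L$. Its $\mu_n$-measure is $O(\sqrt\eta)+O(1/n)$. For small $\eta$ this contradicts Step 1. ∎

## Appendix D: Gradient budget

We use the following representation. If $\Pi_1,\Pi_2$ project onto independent uniform subspaces of $\mathbb R^n$, of dimensions $d_1,d_2$, then
$$\|\Pi_1\Pi_2\|\overset{d}{=}\max_{\xi\ne0}\frac{|Z_1\xi|}{|Z\xi|}. \tag{D1}$$
Here $Z$ is an $n\times d_2$ standard Gaussian matrix and $Z_1$ consists of its first $d_1$ rows. In particular, this norm is stochastically decreasing in $n$.

### 1. Proof of Theorem 5(a)

Let $k=\lceil\gamma D/2\rceil$. Adding unused samples if necessary, assume $P\ge k$. For a set $S$ of $k$ samples, let $\Pi_S^\perp$ project onto the orthogonal complement of their span.

Choose such a set $S$ containing all $x_i$ with $i\le k$, and a set $T$ containing all $x_j$ with $j>k$. If $i\le j$, then $x_i\in S$ or $x_j\in T$. Hence $\Pi_S^\perp x_ix_j^T\Pi_T^\perp=0$, and (3) yields
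$$\Pi_S^\perp A\,\Pi_T^\perp=\Pi_S^\perp\Pi_T^\perp,\qquad\text{so}\qquad\|A\|\ge\|\Pi_S^\perp\Pi_T^\perp\|. \tag{D2}$$

Fix $S$, $T$ and $0<a_0<\sqrt{\gamma(2-\gamma)}$. Given the samples in $S\cap T$, the two complements are independent uniform subspaces of dimension $d=D-k$ in a space of dimension $D-|S\cap T|$. By (D1), the right side of (D2) stochastically dominates the norm of the $d\times d$ corner $O_d$ of a Haar matrix $O\in SO(D)$.

We use two published facts.

- If $d/D\to\rho\in(0,1/2]$, the empirical law of the squared singular values of $O_d$ converges to a law with support $[0,4\rho(1-\rho)]$ [16]. Here $\rho=1-\gamma/2$, so $4\rho(1-\rho)=\gamma(2-\gamma)$.
- If $H$ is 1-Lipschitz on $SO(D)$ in Frobenius norm, then $\mathbb P(H\le\mathbb EH-t)\le e^{-cDt^2}$ [17, Ch. 5].

Let $H(O)$ be the Frobenius distance from $O_d$ to the operator-norm ball of radius $a_0$. It is 1-Lipschitz, and $H^2$ is the sum of $(s_i-a_0)_+^2$ over the singular values $s_i$ of $O_d$. The first fact gives $\mathbb EH\ge c'\sqrt D$. The second then gives
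$$\mathbb P\big(\|\Pi_S^\perp\Pi_T^\perp\|\le a_0\big)\le\mathbb P(H=0)\le e^{-c''D^2}.$$
There are at most $P^{2k}=e^{o(D^2)}$ pairs $(S,T)$. A union bound proves the norm estimate for all methods at once. Corollary 2 gives the failure statement. ∎

### 2. Reachable propagators and proof of Theorem 5(c)

For Gaussian data, all products $x_i\cdot x_j$ are nonzero almost surely. By (2),
$$\phi_j=x_j-\sum_{i<j}\epsilon_{j-1,i}(x_i\cdot x_j)\phi_i ,$$
and $\phi_1,\dots,\phi_{j-1}$ have the same span as $x_1,\dots,x_{j-1}$. So row $j-1$ of the coefficients can place $\phi_j$ anywhere in $x_j+\operatorname{span}(x_1,\dots,x_{j-1})$. Row $m$ remains free. Consequently the reachable matrices $I-A=\sum_j\epsilon_{mj}\phi_jx_j^T$ are dense in $\mathcal T$.

For (c), pass twice through $D$ samples. For $j>D$ the vector $\phi_j$ is arbitrary. Let $\phi_{D+1},\dots,\phi_{2D}$ be the basis dual to $x_{D+1},\dots,x_{2D}$. Take $\epsilon_{mj}=1$ for $j>D$ and $\epsilon_{mj}=0$ otherwise. Then $A=0$. ∎

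### 3. Proof of Theorem 5(b)

Put $\delta=2-\gamma$. By enlarging $C$ we may assume that $\delta$ is small in terms of $r$. Use $m=\lfloor\gamma D\rfloor$ distinct samples.

Apply Gram–Schmidt to $x_1,\dots,x_D$ to obtain a basis $f_i$, and to $x_m,x_{m-1},\dots,x_{m-D+1}$ to obtain a basis $f'_j$. Then $f_if_j'^T\in\mathcal T$ whenever $i+j\le m+1$. Hence $I-A\in\mathcal T$ provided that
$$f_i^TAf'_j=f_i\cdot f'_j\qquad\text{for all }i+j\ge m+2. \tag{D3}$$
These entries form a strict triangle in the square corner $i,j>m-D$, which has side $d=2D-m$.

Arveson's distance formula [18] states that a square matrix prescribed on a strict triangle has a completion whose norm equals the largest norm of a fully prescribed rectangular block. Here the maximal such blocks are $\{i>k,\ j>m-k\}$ for $m-D<k<D$.

The norm of such a block is $\|\Pi_1\Pi_2\|$, where the projections are onto the complements of $x_1,\dots,x_k$ and of $x_{k+1},\dots,x_m$. These subspaces are independent, with $d_1+d_2=d$. For an $n\times l$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt n+\sqrt l+t$ and, if $n\ge l$, $s_{\min}\ge\sqrt n-\sqrt l-t$ fails with probability at most $e^{-t^2/2}$ [19]. Take $t=D^{1/4}$ and use (D1). With probability tending to one, all block norms are at most
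$$\frac{\sqrt{2\delta}}{1-\sqrt\delta}+o(1)\le a:=\sqrt{2\delta}\,(1+2\sqrt\delta).$$

Let $A_0$ be the completed corner, extended by zero, so that $\|A_0\|\le a$. Let $V$ be the span of all $f_i$ and $f'_j$ with $i,j>m-D$. Then $\dim V\le2d$ and $A_0=\Pi_VA_0\Pi_V$. Set
$$\eta=\delta^{1/3},\qquad s=\frac{1-\eta}{a^2},\qquad \kappa=\sqrt{r-3\eta},\qquad c=\sqrt{\frac{\kappa}{s(1+\kappa)}},\qquad A=A_0-c\,\Pi_{V^\perp}.$$
This matrix satisfies (D3) and is block diagonal with respect to $V\oplus V^\perp$.

On $V$ we have $\omega_i\le1/\eta$. On $V^\perp$ we have $\omega_i=\kappa$ and $b_i\ge1$. Therefore
$$\langle\omega^2\rangle\le\frac{2\delta}{\eta^2}+\kappa^2+o(1)=r-\eta+o(1),\qquad \sigma^2\langle h\rangle\ge(1-2\delta)s(1+\kappa)-o(1),$$
and $\langle h\omega\rangle$ is bounded independently of $D$.

These three averages are traces that depend continuously on $A$. So the estimates persist for a sufficiently close reachable propagator, which can be chosen from the inputs alone and has norm at least $c/2$. By Lemma 1 it aligns whenever
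$$\sigma^2<\frac{(1-2\delta)s(1+\kappa)}r=\big(1-O(\delta^{1/3})\big)\frac{1+\sqrt r}{2r\delta}.$$
Since $\Sigma(\gamma)=(1+O(\sqrt\delta))(1+\sqrt r)/(2r\delta)$, this proves (b). ∎

### 4. Proof of Proposition 6

Let $V$ be the span of $m=\lfloor\delta D\rfloor$ distinct samples, and consider $A=I-\phi x_m^T$ with $\phi\in V$. This affine space has dimension $m$. By Appendix D.2, a dense subset of it is reachable.

The subspace $W_0(V\cap v^\perp)$ is uniform in $\mathbb R^N$ and has dimension $m-1$. So the projection $u'$ of $u$ onto it satisfies $|u'|^2\to\delta/r$ in probability. Choose $\phi_0\in V\cap v^\perp$ with $W_0\phi_0=u'$, and take $\phi=t\phi_0$. Then $W=W_0-t\,u'x_m^T$.

As $t\to\infty$, the top eigenvalue of $WW^T$ becomes simple and $q^2\to|u'|^2$. Take $t$ large, and then perturb $\phi$ slightly so that $A$ is reachable. ∎
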